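\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{Feasibility Optimal On-Line Scheduling of Periodic Tasks with
Reward Requirements and Arbitrary Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider synchronous periodic tasks in slotted time, with
deadlines equal to periods, concave rewards, and a separate average
reward requirement for each task. Hou and Kumar gave an on-line
policy for one processor that is feasibility optimal for equal
periods and is a 2-approximation otherwise. We give a deterministic
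on-line policy that fulfills every feasible system, for arbitrary
periods and any number of identical processors. At the end of each of
its periods, a task is behind its requirement by at most three slots'
worth of marginal reward. The cost per slot is polynomial in the
number $n$ of tasks and the largest period, and does not depend on
the least common multiple of the periods. For one processor we give a
second policy, with a larger but still bounded deficit, that fulfills
every feasible system using $O(\log n)$ amortized operations per job
and $O(1)$ per slot. Finally, we show that the policy of Hou and
Kumar, with ties broken in a fixed order, is an
$e/(e-1)$-approximation but is not feasibility optimal.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Many periodic computations, such as video decoding and iterative
estimation, return a useful result when they are stopped early and a
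better one when they run longer. If such computations belong to
different users, each user needs a guarantee of its own. Hou and
Kumar \cite{HK} formalized this by giving every task a concave reward
function and a minimum average reward. They characterized the
feasible systems on one processor and proposed an on-line policy, the
Greedy Maximizer. It fulfills all strictly feasible systems whose
tasks share one period. For general periods, its guarantee covers
only requirements that remain strictly feasible after being doubled.

The obstacle to optimality is the \emph{frame}, whose length $T$ is
the least common multiple of the periods. Hou and Kumar show that
maximizing a debt-weighted reward over each whole frame is optimal.
However, $T$ can be exponential in the number $n$ of tasks even when
the largest period $\tau$ is polynomial in $n$. A frame may then be
too long to optimize over, and a guarantee about averages over frames
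says little about the lifetime of an application.

In this paper, we remove the factor of two without using frames. Our
main result is a deterministic policy that fulfills every feasible
system, including those on the boundary of the feasible region, on
any number of identical processors. Every job completes its mandatory
part. Over its first $k$ periods, for every $k$, a task falls short
of its requirement by at most three times a marginal reward. The
policy uses $O(n^{5/2}\tau^{3/2})$ amortized arithmetic operations
per slot. This is polynomial in the size of the input of \cite{HK},
which lists a reward for each slot of each task's period. It is
pseudo-polynomial if rewards are given succinctly. The policy rounds
a fractional schedule one block at a time. The main step is to prove
that, for a suitable fractional schedule, a rounding that can be
continued for polynomially many slots can be continued forever.

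We then give a much cheaper policy for one processor. It is earliest
deadline first (EDF) with one extra number, a rounding carry, and
with job sizes steered by debts. It also fulfills every feasible
system, and uses $O(\log n)$ amortized operations per job and $O(1)$
per slot. Its deficit is $O(n^2\tau/\tau_{\min})$ marginal rewards,
where $\tau_{\min}$ is the smallest period. As in \cite{HK}, both
policies know the task parameters and produce the schedule as time
advances.

We also revisit the Greedy Maximizer. With ties broken in a fixed
order, its approximation factor lies between $12/11$ and
$e/(e-1)<1.582$. It is thus better than was known, but no analysis
can show it to be optimal.

Section \ref{section:related} reviews earlier work, and Section
\ref{section:model} states the model. Section
\ref{section:feasibility} turns reward requirements into a rounding
problem. Section \ref{section:scheduling} gives a sufficient
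condition for solving that problem with bounded lookahead, and
Section \ref{section:online} uses it to prove the main result.
Section \ref{section:carry} presents the policy for one processor.
Section \ref{section:greedy} analyzes the Greedy Maximizer, and
Section \ref{section:conclusion} concludes.

\section{Related Work}
\label{section:related}

Chung, Liu, and Lin \cite{CLL} studied periodic jobs with mandatory
and optional parts. Aydin et al.\ \cite{AMMM} maximized total concave
reward in continuous time, where all jobs of a task can be given the
same service. Our Lemma \ref{lemma:necessary} applies their concavity
argument and restates the feasibility condition of \cite{HK}. Du and
de Veciana \cite{DV} considered individual requirements on several
processors, treating different periods through super periods, that
is, frames. Deng et al.\ \cite{DWCZ} characterized timely throughput
under general periodic traffic by a Markov decision process.
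Tsanikidis and Ghaderi \cite{TG} obtained a $1-1/e$ fraction of the
timely throughput region of a collocated network by a randomized
policy, for traffic more general than ours. Section
\ref{section:greedy} obtains that constant for a deterministic greedy
rule by using periodicity.

When all job sizes are fixed integers, the Pfair algorithm of Baruah
et al.\ \cite{BCPV} schedules any feasible system in polynomial time
per slot, keeping the cumulative service of each task within one slot
of its share. The case of one processor is the chairman assignment
problem of Tijdeman \cite{Tij}. With fractional job sizes, concave
rewards also require control of the service of each single job, which
the Pfair condition does not give. Over a finite horizon, both kinds
of constraint can be met by integrality of flows, as in the
cumulative rounding of G\"olz, Peters, and Procaccia \cite{GPP}. Our
network is of this standard kind. What we add is a way to round it
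over an infinite horizon with polynomial lookahead. For general
fractional assignments revealed without lookahead, lossless rounding
is impossible \cite{NSW,He}.

The carry of Section \ref{section:carry} is classical systematic
rounding, used for apportionment by Grimmett \cite{Gri}. The point
here is to apply it in the order in which EDF first selects the jobs.
Our bound on the debts is in the spirit of the analysis of greedy
carpool scheduling by Ajtai et al.\ \cite{Ajt}.

\section{System Model}
\label{section:model}

We use the model of \cite{HK}, extended to $m\geq1$ identical
processors. There is a set $S$ of $n$ tasks. Slot $s=1,2,\dots$ is
the time interval $(s-1,s]$. Task $X$ has an integer period $\tau_X$.
Its $k$th job, $(X,k)$, may run in the \emph{window} of slots
$(k-1)\tau_X+1,\dots,k\tau_X$ and has deadline $k\tau_X$. At most $m$
jobs run in a slot, each on one processor. Preemption and migration
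are free. We write $c_{X,k}$ for the number of slots given to
$(X,k)$, $\tau=\max_X\tau_X$, and $T$ for the least common multiple
of the periods.

Task $X$ has a mandatory length $\mu_X\in\{0,\dots,\tau_X\}$. The
$i$th slot given to one of its jobs earns $r^i_X\geq0$, and $r^i_X$
is nonincreasing over $i>\mu_X$. Let $R_X(c)=r^1_X+\dots+r^c_X$,
interpolated linearly between integers. Then $R_X$ is nondecreasing,
and it is concave on $[\mu_X,\tau_X]$. Task $X$ requires an average
reward $q^*_X>0$ per frame, or equivalently
$\rho_X=q^*_X\tau_X/T$ per period. All data are rational. The basic
model of \cite{HK} has $m=1$ and $\mu_X=0$.

\begin{definition}
A schedule \emph{fulfills} the system if, for every $X$, we have
$c_{X,k}\geq\mu_X$ for all $k$, and
\[
\liminf_{k\to\infty}\frac1k\sum_{j=1}^kR_X(c_{X,j})\geq\rho_X .
\]
The system is \emph{feasible} if some schedule fulfills it. It is
\emph{strictly feasible} if it stays feasible when all requirements
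are multiplied by $1+\eta$ for some $\eta>0$.
\end{definition}

\begin{definition}
A policy is a \emph{$p$-approximation} if it fulfills the system
whenever the requirements $[pq^*_X]$ are strictly feasible. It is
\emph{feasibility optimal} if this holds with $p=1$.
\end{definition}

We measure cost in arithmetic operations. The numbers used up to time
$t$ have length polynomial in the input length and $\log t$.

\section{Feasibility Analysis}
\label{section:feasibility}

In this section, we replace the rewards of each task by one number.
The \emph{demand} and \emph{rate} of $X$ are
\[
x_X=\min\{x\in[\mu_X,\tau_X]:R_X(x)\geq\rho_X\},\quad
u_X=\frac{x_X}{\tau_X},
\]
with $\min\varnothing=\infty$. One pass over the rewards computes
them.

\begin{lemma}\label{lemma:necessary}
A feasible system satisfies $\sum_Xu_X\leq m$.
\end{lemma}
\begin{IEEEproof}
Take a fulfilling schedule, and consider the average service per job
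of each task over the first $k$ frames. Along a subsequence, these
averages converge to numbers $\xi_X\in[\mu_X,\tau_X]$ with
$\sum_X\xi_X/\tau_X\leq m$. Concavity and continuity give
$R_X(\xi_X)\geq\rho_X$. Hence $x_X\leq\xi_X$.
\end{IEEEproof}

\begin{definition}
A schedule is \emph{$\Lambda$-regular} if, for all $X$ and $k$,
\begin{align}
&c_{X,k}\in\{\fl{x_X},\ce{x_X}\},\label{eq:job}\\
&|c_{X,1}+\dots+c_{X,k}-kx_X|<\Lambda.\label{eq:lag}
\end{align}
\end{definition}

Let $\bar r_X=R_X(\ce{x_X})-R_X(\fl{x_X})$. This is a single marginal
reward, or zero if $x_X$ is an integer.

\begin{lemma}\label{lemma:regular}
A $\Lambda$-regular schedule fulfills the system. The first $k$ jobs
of $X$ earn at least $k\rho_X-\Lambda\bar r_X$, and any $k$
consecutive jobs of $X$ earn at least $k\rho_X-2\Lambda\bar r_X$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:job}), $c_{X,j}\geq\fl{x_X}\geq\mu_X$ and
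$R_X(c_{X,j})=R_X(x_X)+\bar r_X(c_{X,j}-x_X)$. Sum over $j$ and apply
(\ref{eq:lag}).
\end{IEEEproof}

Condition (\ref{eq:lag}) alone is not enough. For $\tau_X=2$ and
$x_X=4/3$, the repeated service pattern $2,0,2$ is Pfair, but it
earns less than $1,1,2$ whenever $r^1_X>r^2_X$.

Hou and Kumar argue the converse of Lemma \ref{lemma:necessary} for
$m=1$ through an explicit off-line schedule of a frame
\cite[proof of Theorem 3]{HK}. Their statement is true, but that
schedule can fail, so we do not rely on it.

\begin{example}
Call the $i$th execution of a job of $X$ the \emph{action} $(X,i)$.
In \cite{HK}, an action wanted $j$ times in a frame gets the
deadlines $T,T-\tau_X,\dots,T-(j-1)\tau_X$, and EDF chooses among
actions not yet used in the current period of their task. Let
$(\tau_A,\tau_B,\tau_C)=(4,2,9)$, so that $T=36$. Ask for $(A,1)$,
$(A,2)$, $(B,1)$, and $(C,1)$ respectively $9$, $9$, $14$, and $4$
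times. Their first deadlines are $4$, $4$, $10$, and $9$. The first
seven slots go to $A,A,C,B,A,A,B$, and no action is eligible in slot
8. Hence at most 35 of the 36 actions are executed.
\hfill$\blacksquare$
\end{example}

The converse of Lemma \ref{lemma:necessary} will follow from Theorem
\ref{theorem:main}. In Sections
\ref{section:scheduling}--\ref{section:carry}, we assume that
\begin{equation}\label{eq:full}
\textstyle\sum_Xu_X=m .
\end{equation}
If $\sum_Xu_X<m$, we arrange this by using only $\ce{\sum_Xu_X}$
processors and, if needed, adding one dummy task of period $\tau$ and
rate less than one. In those sections, $S$ and $n$ include the dummy
task.

\section{Designing Scheduling Policies}
\label{section:scheduling}

In this section, we give a condition under which a fractional
schedule can be rounded with bounded lookahead.

\begin{definition}
A \emph{plan} is a family of functions $F_X$ with $F_X(0)=0$ such
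that, for every integer $s\geq1$, $\sum_XF_X(s)=ms$ and
\begin{equation}\label{eq:plan}
\fl{x_X}/\tau_X\leq F_X(s)-F_X(s-1)\leq\ce{x_X}/\tau_X .
\end{equation}
\end{definition}

A plan defines a flow $f$ on an infinite network. There is a
\emph{slot node} for each slot $s$, with time $s$. For each job
$(X,k)$ there are a \emph{job node} $J_{X,k}$ and a \emph{ledger
node} $L_{X,k}$, both with time $k\tau_X$. The edges and their flows
are
\begin{align*}
s&\to J_{X,k}:&&F_X(s)-F_X(s-1),\\
J_{X,k}&\to L_{X,k}:&&F_X(k\tau_X)-F_X((k-1)\tau_X),\\
L_{X,k}&\to L_{X,k+1}:&&F_X(k\tau_X),
\end{align*}
where $s$ ranges over the window of $(X,k)$. The net outflow is $m$
at slot nodes and zero elsewhere. Along an edge, time does not
decrease and increases by at most $\tau$. An edge \emph{crosses} an
integer time $t$ if its tail has time at most $t$ and its head has
time greater than $t$. At most $\tau_X$ edges of task $X$ cross $t$,
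so at most $n\tau$ edges do in total.

\begin{definition}
A \emph{rounding up to $t$} assigns $y_e\in\{\fl{f_e},\ce{f_e}\}$ to
every edge whose tail has time at most $t$, so that every node of
time at most $t$ has the same net outflow under $y$ as under $f$.
\end{definition}

We use the following classical result of Gale and Hoffman; see
\cite[Chapter 11]{Sch}.

\begin{theorem}\label{theorem:gale}
Consider a finite directed graph with integer edge bounds
$l_e\leq l'_e$ and integer node supplies $a(v)$ that sum to zero.
There is a flow within the bounds with net outflows $a$ if and only
if, for every node set $U$,
\[
\sum_{v\in U}a(v)\leq\sum_{e\text{ leaves }U}l'_e
-\sum_{e\text{ enters }U}l_e .
\]
In that case there is an integral one.
\end{theorem}

Contracting all nodes later than $t$ into a sink shows that a
rounding up to $t$ exists for every $t$. The difficulty is that a
given rounding might have no continuation. We exclude this by means
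of times at which the past is linked to the future, in effect, by a
single edge.

Fix $\epsilon>0$ with $1/\epsilon$ an integer. An edge is
\emph{fractional} if $f_e$ is not an integer. It is \emph{strong} if
$f_e$ is at distance at least $\epsilon$ from every integer.

\begin{definition}
An integer time $s$ is a \emph{junction} if there is a set $C_s$ of
nodes with times in $(s,s+\tau]$ such that
\begin{enumerate}
\item the strong edges within $C_s$ connect it, ignoring directions,
and
\item $C_s$ contains the heads of all but at most one of the
fractional edges that cross $s$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{theorem:extend}
Let $\ell$ be a positive integer. Suppose that, for every integer
$t\geq0$, there is a junction $s$ with
$[s-\tau,s+\tau]\subseteq[t,t+\ell]$. Put $H=\ell n\tau/\epsilon$. If
$y$ is a rounding up to $t+H$, then for every $t'\geq t+H$ there is a
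rounding up to $t'$ that agrees with $y$ on all edges whose tails
have time at most $t$.
\end{theorem}
\begin{IEEEproof}
Let $g=y-f$. Then $|g_e|<1$, $g_e=0$ unless $e$ is fractional, and
$g$ is conserved at each node of time at most $t+H$. Since no edge
goes back in time,
\begin{equation}\label{eq:zero}
\sum_{e\text{ crosses }s}g_e=0\qquad(s\leq t+H).
\end{equation}

Form a finite network from the nodes with times in $(t,t']$ and the
edges leaving them, with all later heads contracted into a sink. Give
edge $e$ the bounds $\fl{f_e}$ and $\ce{f_e}$. The supply of a node
other than the sink is its net outflow in the infinite network plus
the $y$-flow that it receives across $t$. The sink makes the supplies
sum to zero. We need an integral flow in this network. For a set $U$
of its nodes, let
\begin{align*}
b(U)&=\sum_{e\text{ crosses }t,\ \text{head in }U}g_e,\\
\capa(U)&=\sum_{e\text{ leaves }U}(\ce{f_e}-f_e)
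+\sum_{e\text{ enters }U}(f_e-\fl{f_e}),
\end{align*}
where the last two sums are over edges of the finite network. The
supply of $U$ exceeds the net outflow of $f$ from $U$ in the finite
network by exactly $b(U)$. If $U$ contains the sink, this uses
(\ref{eq:zero}). So the slack in the inequality of Theorem
\ref{theorem:gale} equals $\capa(U)-b(U)$. The slack is an integer,
and it therefore suffices to prove
\begin{equation}\label{eq:goal}
b(U)<\capa(U)+1 .
\end{equation}

Divide $[t,t+H]$ into $n\tau/\epsilon$ intervals of length $\ell$,
and take a junction in each, as in the hypothesis. Their sets $C_s$
are disjoint and lie in the finite network. Suppose that each has
nodes both inside and outside $U$. Then each contains a strong edge
that enters or leaves $U$, and this edge contributes at least
$\epsilon$ to $\capa(U)$. Hence $\capa(U)\geq n\tau>b(U)$, and
(\ref{eq:goal}) holds.

Otherwise, one of these sets $C_s$ is contained in $U$ or is disjoint
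from it. Let $E$ be the set of edges whose tails have times in
$(t,s]$. Since $s\geq t+\tau$, the edges crossing $t$ have heads of
time at most $s$, and the edges crossing $s$ belong to $E$. Summing
the conservation law for $g$ over the nodes of $U$ with time at most
$s$ gives
\[
b(U)=\sum_{\substack{e\in E\\ e\text{ leaves }U}}g_e
-\sum_{\substack{e\in E\\ e\text{ enters }U}}g_e
+\sum_{\substack{e\text{ crosses }s\\ \text{head in }U}}g_e .
\]
The first two terms together are at most $\capa(U)$, because
$\fl{f_e}-f_e\leq g_e\leq\ce{f_e}-f_e$ and all terms of $\capa(U)$
are nonnegative. If $C_s\cap U=\varnothing$, the third sum has at
most one nonzero term. If $C_s\subseteq U$, then by (\ref{eq:zero})
it is the negative of the sum over heads outside $U$, which has at
most one nonzero term. In both cases it is less than one, which
proves (\ref{eq:goal}).
\end{IEEEproof}

\section{An On-Line Scheduling Policy}
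\label{section:online}

The obvious plan is $F_X(t)=u_Xt$. If a demand is very close to an
integer, however, the edges $J_{X,k}\to L_{X,k}$ of this plan are
strong only for very small $\epsilon$, and the lookahead $H$ may be
exponential in the input length. In this section, we modify the plan
so that such tasks deviate from their integer demands essentially one
at a time. We use the following result \cite{Tij}.

\begin{theorem}[Tijdeman]\label{theorem:tijdeman}
Given at most $n$ positive weights $\lambda_X$ that sum to one, there
is an infinite sequence of their indices in which the number $N_X(i)$
of occurrences of $X$ among the first $i$ terms satisfies
$|N_X(i)-\lambda_Xi|<1$ for all $X$ and $i$. It can be generated with
$O(n)$ operations per term.
\end{theorem}

Set $\epsilon=1/(16n\tau)$. Let $\bar x_X$ be an integer nearest to
$x_X$, and let $\delta_X=(x_X-\bar x_X)/\tau_X$. Define
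\[
S^\pm=\{X:0<\pm\delta_X<\epsilon\},\qquad
\alpha^\pm=\sum_{X\in S^\pm}|\delta_X| .
\]
Let $\gamma=\min(\alpha^+,\alpha^-)$ and
$\kappa=|\alpha^+-\alpha^-|$. Both are less than
$n\epsilon=1/(16\tau)$. Apply Theorem \ref{theorem:tijdeman}
separately to each nonempty set $S^\pm$, with weights
$\lambda_X=|\delta_X|/\alpha^\pm$, and interpolate $N_X$ linearly.
Then $N_X$ has slopes 0 and 1. For real $z\geq0$, we have
$|N_X(z)-\lambda_Xz|<1$, and the $N_X(z)$ of one set sum to $z$.

The deviations of $S^+$ and $S^-$ cancel at rate $\gamma$. We
concentrate this cancellation in short intervals. The $i$th
\emph{ramp}, $i\geq1$, is $[i/\gamma-2\tau,i/\gamma]$. Let $\sigma$
be the continuous function with $\sigma(0)=0$ that rises linearly
from $i-1$ to $i$ on the $i$th ramp and is constant between ramps. If
$\gamma=0$, there are no ramps and $\sigma=0$. In either case,
$0\leq\gamma t-\sigma(t)<1$. Put
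$z^\pm(t)=(\alpha^\pm-\gamma)t+\sigma(t)$ and
\begin{equation}\label{eq:F}
F_X(t)=\begin{cases}
\bar x_Xt/\tau_X\pm N_X(z^\pm(t)),&X\in S^\pm,\\
u_Xt,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lemma:plan}
The functions (\ref{eq:F}) form a plan, and $|F_X(t)-u_Xt|<2$ for all
$X$ and $t$.
\end{lemma}
\begin{IEEEproof}
The differences $F_X(t)-u_Xt$ sum to
$(z^+(t)-\alpha^+t)-(z^-(t)-\alpha^-t)=0$. So $\sum_XF_X(t)=mt$ by
(\ref{eq:full}). The slopes of $z^\pm$ lie between $0$ and
$\kappa+1/(2\tau)\leq1/\tau$. Hence $N_X(z^\pm(t))$ increases by an
amount in $[0,1/\tau_X]$ in each slot. Since $\bar x_X=\fl{x_X}$ on
$S^+$ and $\bar x_X=\ce{x_X}$ on $S^-$, and these demands are not
integers, (\ref{eq:plan}) follows. It is immediate for the other
tasks. Finally, for $X\in S^\pm$ and $z=z^\pm(t)$,
\[
|F_X(t)-u_Xt|\leq|N_X(z)-\lambda_Xz|+\lambda_X|z-\alpha^\pm t|<2 .
\]
\end{IEEEproof}

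\begin{lemma}\label{lemma:junction}
The plan (\ref{eq:F}) satisfies the hypothesis of Theorem
\ref{theorem:extend} with $\ell=14\tau$.
\end{lemma}
\begin{IEEEproof}
The gaps between ramps are longer than $14\tau$. If $\kappa>0$, the
multiples of $1/\kappa$ are more than $16\tau$ apart. So
$[t,t+14\tau]$ meets at most one ramp and contains at most one such
multiple. Deleting these leaves at most three intervals of total
length at least $12\tau$. One of them contains a closed interval $I$
of length $3\tau$.

On $I$, the function $\sigma$ is a constant integer. One of $z^+$ and
$z^-$ equals $\sigma$. The other equals $\kappa t+\sigma$ and stays
in an interval $[i,i+1]$ with $i$ an integer. On $[i,i+1]$, only one
of the functions $N_X$ of a sequence is not a constant integer. Hence
there is a task $Z$ with the following property.
\begin{itemize}
\item[$(*)$] If $X\neq Z$ and $|\delta_X|<\epsilon$, then
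$F_X(t)-\bar x_Xt/\tau_X$ is a constant integer on $I$.
\end{itemize}
Let $s$ be a multiple of $\tau_Z$ in the closed middle third of $I$,
so that $[s-\tau,s+\tau]\subseteq I$. The only edge of $Z$ that
crosses $s$ joins two ledger nodes. It is the exception allowed at a
junction.

We build $C_s$ starting from slot node $s+1$. Let $X\neq Z$, and let
$(X,k)$ be its job whose window contains slot $s+1$. Then
$[(k-1)\tau_X,k\tau_X]\subseteq I$. Every edge of $X$ that crosses
$s$ has head $J_{X,k}$ or $L_{X,k}$, and these nodes have times in
$(s,s+\tau]$.

Suppose that $|\delta_X|\geq\epsilon$. Then $x_X\in[0,\tau_X]$ is at
distance at least $\epsilon\tau_X$ from every integer, so
$u_X\in[\epsilon,1-\epsilon]$. The two edges of the path
$s+1\to J_{X,k}\to L_{X,k}$ carry $u_X$ and $x_X$, and are therefore
strong. We add $J_{X,k}$ and $L_{X,k}$ to $C_s$.

Suppose that $|\delta_X|<\epsilon$. By $(*)$, the edge
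$L_{X,k-1}\to L_{X,k}$ is not fractional, and all edges into
$J_{X,k}$ carry $\bar x_X/\tau_X$. If this is an integer, we add
nothing. Otherwise these edges are strong, since
$1/\tau_X\geq\epsilon$, and we add $J_{X,k}$. The resulting set shows
that $s$ is a junction.
\end{IEEEproof}

We may thus take $H=14\tau\cdot n\tau/\epsilon=224n^2\tau^3$. The
resulting policy, the \emph{Rolling Rounder}, is shown in Algorithm
\ref{algorithm:rolling}. To \emph{execute} slot $s$ is to run the
jobs $(X,k)$ for which the edge $s\to J_{X,k}$ has $y_e=1$.

\begin{algorithm}[h]
\caption{Rolling Rounder}\label{algorithm:rolling}
\begin{algorithmic}[1]
\REQUIRE $S$, $m$, $\{\tau_X\}$, $\{x_X\}$
\STATE $H\leftarrow224n^2\tau^3$
\STATE $y\leftarrow$ a rounding of the plan (\ref{eq:F}) up to $2H$
\STATE execute slots $1,\dots,H$
\FOR{$j=1,2,\dots$}
\STATE keep $y$ only on edges with tail time at most $jH$
\STATE extend $y$ to a rounding up to $(j+2)H$
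\STATE execute slots $jH+1,\dots,(j+1)H$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theorem:main}
For arbitrary periods and any $m$, a system is feasible if and only
if $\sum_Xu_X\leq m$. On every feasible system, the Rolling Rounder
produces a $3$-regular schedule. In particular, it fulfills the
system, and
\[
\sum_{j=1}^kR_X(c_{X,j})\geq k\rho_X-3\bar r_X
\quad\text{for all $X$ and $k$.}
\]
It stores $O(n^3\tau^3)$ numbers and uses $O((n\tau)^{9/2})$
operations per block of $H$ slots, that is, $O(n^{5/2}\tau^{3/2})$
per slot.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lemma:necessary}, it is enough to analyze the policy
under (\ref{eq:full}). When iteration $j$ begins, $y$ is a rounding
up to $jH+H$. Theorem \ref{theorem:extend} and Lemmas
\ref{lemma:plan} and \ref{lemma:junction} show that the required
extension exists. Executed values are never changed. The values that
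are kept therefore form a rounding up to every time.

Edges leaving a slot node have flows in $[0,1]$, so exactly $m$
distinct jobs run in each slot. By conservation, $c_{X,k}$ is the
rounded flow on $J_{X,k}\to L_{X,k}$. Before rounding, this flow lies
in $[\fl{x_X},\ce{x_X}]$ by (\ref{eq:plan}), which gives
(\ref{eq:job}). Likewise, $c_{X,1}+\dots+c_{X,k}$ is the rounded flow
on $L_{X,k}\to L_{X,k+1}$. It differs from $F_X(k\tau_X)$ by less
than one, and hence from $kx_X$ by less than three. Lemma
\ref{lemma:regular} gives the claims about rewards.

An iteration needs only the values of $y$ crossing $jH$ and the plan
on $O(H)$ slots, which takes $O(nH)$ operations to generate. It then
solves a flow problem with $O(nH)$ edges. After the lower bounds are
subtracted, all capacities are at most one and the total positive
supply is $O(nH)$. A maximum flow algorithm for unit capacities
\cite{ET} solves this problem in $O((nH)^{3/2})$ operations.
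\end{IEEEproof}

No constant below one can replace the regularity constant 3. With
$m=1$ and $n$ tasks of period one and demand $1/n$, some task gets
none of the first $n-1$ slots and is then behind by $1-1/n$.

\section{A Faster Policy for One Processor}
\label{section:carry}

In this section, $m=1$. We give a policy that solves no flow
problems. It rounds job sizes with a single carry shared by all
tasks, and corrects the resulting bias by feedback.

\emph{Epoch} $j\geq0$ consists of slots $j\tau+1,\dots,(j+1)\tau$. In
slot $s$, task $X$ has a \emph{planned rate} $v_X(s)$ between its
\emph{lower rate} $\fl{x_X}/\tau_X$ and its \emph{upper rate}
$\ce{x_X}/\tau_X$. Planned rates sum to one, are constant within an
epoch, and are fixed one epoch in advance. The \emph{planned size}
$p_J$ of a job $J$ of $X$ is the sum of $v_X(s)$ over its window. A
window meets at most two epochs, so $p_J$ is known when $J$ is
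released.

The policy keeps a carry $\theta\in[0,1)$, initially zero. To
\emph{open} $J$ is to fix its actual size $c_J$ by
\begin{equation}\label{eq:carry}
c_J\leftarrow\fl{p_J+\theta},\qquad
\theta\leftarrow p_J+\theta-c_J .
\end{equation}
Thus $c_J\in\{\fl{p_J},\ce{p_J}\}\subseteq\{\fl{x_X},\ce{x_X}\}$. A
released job is \emph{pending} until it has been opened and has
received $c_J$ slots. The \emph{service debt} of $X$ after slot $t$
is
\[
D_X(t)=\sum_{s\leq t}(u_X-v_X(s))+\sum_J(p_J-c_J),
\]
where $J$ ranges over the jobs of $X$ opened so far. The policy,
\emph{Carry EDF}, is shown in Algorithm \ref{algorithm:carry}. All
ties are broken by a fixed order of the tasks.

\begin{algorithm}[h]
\caption{Carry EDF}\label{algorithm:carry}
\begin{algorithmic}[1]
\REQUIRE $S$, $\{\tau_X\}$, $\{x_X\}$
\STATE $\theta\leftarrow0$; plan the rates $u_X$ for epoch 0
\FOR{$s=1,2,\dots$}
\IF{slot $s$ begins an epoch $j$}
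\STATE plan epoch $j+1$: start from the lower rates and, in
nonincreasing order of $D_X(j\tau)$, raise each toward its upper rate
until the rates sum to one
\ENDIF
\STATE release the jobs whose windows begin with slot $s$
\WHILE{the pending job with the earliest deadline exists and is
unopened}
\STATE open it
\ENDWHILE
\STATE run the pending job with the earliest deadline, if any
\STATE open all unopened jobs with deadline $s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:carry}
Under Carry EDF, every job $J$ receives $c_J$ slots by its deadline.
\end{lemma}
\begin{IEEEproof}
Suppose that $d$ is the first deadline at which some job $J^*$ has
not. Let $s\leq d$ be the last slot in which the processor is idle or
runs a job with deadline after $d$, with $s=0$ if there is none. When
that choice is made, no job with deadline at most $d$ is pending.

Let $\mathcal J$ be the set of jobs opened in iterations
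$s+1,\dots,d$. A job opened in the while loop has a deadline no later
than that of the job run in the same slot. A job opened at the end of
an iteration has reached its deadline. So all jobs in $\mathcal J$
have deadlines at most $d$. They were therefore released after slot
$s$, and their windows lie within slots $s+1,\dots,d$. Since planned
rates sum to one, $\sum_{\mathcal J}p_J\leq d-s$. These jobs are
opened consecutively, so (\ref{eq:carry}) telescopes to
$\sum_{\mathcal J}c_J<d-s+1$.

On the other hand, $J^*$ and all jobs run in slots $s+1,\dots,d$ were
released after slot $s$ and belong to $\mathcal J$. Those slots are
all busy and $J^*$ is unfinished. Hence
$\sum_{\mathcal J}c_J\geq d-s+1$, a contradiction.
\end{IEEEproof}

Let $M=\sum_X\tau/\tau_X$.

\begin{lemma}\label{lemma:debt}
Under Carry EDF, $|D_X(t)|<13nM$ for all $X$ and $t$.
\end{lemma}
\begin{IEEEproof}
Write $D_U=\sum_{X\in U}D_X$. By (\ref{eq:full}) and
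(\ref{eq:carry}), $D_S=\theta\in[0,1)$ at all times. A job is opened
in a slot of its window, so at most $\tau/\tau_X+2$ jobs of $X$ are
opened in an epoch. Also, $|u_X-v_X(s)|\leq1/\tau_X$ and
$|p_J-c_J|<1$. Within an epoch, therefore, $D_X$ changes by at most
$4\tau/\tau_X$, and any $D_U$ changes by at most $4M$.

Let $h(a)=1+13Ma(n-a)$. We prove by induction on $k$ that
\begin{equation}\label{eq:level}
D_U(k\tau)\leq h(|U|)\quad\text{for all }U\subseteq S .
\end{equation}
This is clear if $k=0$, $U=\varnothing$, or $U=S$. Otherwise let
$a=|U|$. Say that $U$ \emph{leads} at $i$ if, at time $i\tau$, every
task in $U$ has a strictly larger debt than every task outside it.
The set $U$ does not lead at 0. Let $i$ be the largest index less
than $k$ at which it does not lead. Choose $X\in U$ and $Y\notin U$
with $D_Y(i\tau)\geq D_X(i\tau)$. By the induction hypothesis,
\begin{align*}
2D_U(i\tau)&\leq D_{U\setminus\{X\}}(i\tau)+D_{U\cup\{Y\}}(i\tau)\\
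&\leq h(a-1)+h(a+1)=2h(a)-26M .
\end{align*}
It remains to show that $D_U$ grows by at most $13M$ between times
$i\tau$ and $k\tau$. The first three epochs contribute at most $12M$,
so assume that $k>i+3$.

Since $U$ leads at $i+1,\dots,k-1$, its tasks are raised first when
epochs $i+2,\dots,k$ are planned. Every job opened in epochs
$i+3,\dots,k-1$ has its window within epochs $i+2,\dots,k$. Consider
the sum of the upper rates in $U$ and the lower rates outside $U$. If
this sum is at most one, all tasks of $U$ have their upper rates in
those epochs. Their jobs just mentioned then have integer planned
sizes, so $c_J=p_J$, and $D_U$ does not increase from $(i+3)\tau$ to
$k\tau$. If the sum exceeds one, all tasks outside $U$ have their
lower rates. In the same way, $D_{S\setminus U}$ does not decrease,
so $D_U=\theta-D_{S\setminus U}$ grows by less than $1\leq M$. This
proves (\ref{eq:level}).

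Applying (\ref{eq:level}) to $\{X\}$ and $S\setminus\{X\}$ gives
$|D_X(k\tau)|\leq1+13M(n-1)$. Adding $4M$ covers the times within an
epoch.
\end{IEEEproof}

\begin{theorem}\label{theorem:carry}
On one processor, Carry EDF fulfills every feasible system, and its
schedule is $13nM$-regular. Once the demands are computed, it stores
$O(n)$ numbers and uses $O(\log n)$ amortized operations per job and
$O(1)$ per slot.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lemma:carry} gives (\ref{eq:job}). After slot $k\tau_X$,
exactly the first $k$ jobs of $X$ have been opened, so
$D_X(k\tau_X)=kx_X-\sum_{j\leq k}c_{X,j}$. Lemma \ref{lemma:debt}
thus gives (\ref{eq:lag}), and Lemma \ref{lemma:regular} applies.
Releases and pending jobs are kept in heaps. The first sum in $D_X$
is updated once per epoch, and the second whenever a job is opened.
Planning an epoch costs $O(n\log n)$, and each epoch releases at
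least $n$ jobs.
\end{IEEEproof}

\section{Comparison with the Greedy Maximizer}
\label{section:greedy}

We return to the basic model of \cite{HK}, with $m=1$, $\mu_X=0$, and
no dummy task. Let $\tilde q_X(k)$ be the reward of $X$ in frame $k$.
The Greedy Maximizer keeps reward debts $d_X(0)=0$ and
$d_X(k)=[d_X(k-1)+q^*_X-\tilde q_X(k)]^+$. In frame $k$, action
$(X,i)$ has weight $r^i_Xd_X(k-1)$, and each slot goes to the task
whose next action is heaviest. We assume that ties are broken by a
fixed order of the tasks.

\begin{theorem}\label{theorem:greedy}
In the basic model, the Greedy Maximizer with ties broken in a fixed
order is an $e/(e-1)$-approximation policy.
\end{theorem}
\begin{IEEEproof}
Fix a frame, with debts $d_X$ at its start. List the actions by
nonincreasing weight $w_1\geq w_2\geq\cdots$, breaking ties first by
task and then by $i$, and let the weight after the last action be
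zero. In each slot, the policy takes the first action on this list
that has not been taken in the current period of its task.

Let $\pi_j$ be the period of the $j$th action, and let
$V_j=\sum_{i\leq j}1/\pi_i$. Let $\beta_j$ be the fraction of the
frame used by the first $j$ actions, with $\beta_0=0$. Action $j$ is
omitted from one of its periods only if earlier actions fill that
whole period. This happens in at most $\beta_{j-1}T/\pi_j$ periods.
Hence $\beta_j-\beta_{j-1}\geq(1-\beta_{j-1})/\pi_j$, and so
\[
1-\beta_j\leq\prod_{i\leq j}(1-1/\pi_i)\leq e^{-V_j}.
\]
It follows that $\beta_j\geq(1-1/e)\min(1,V_j)$. Under any schedule,
the first $j$ actions use at most a fraction $\min(1,V_j)$ of the
frame. The weight collected is $T\sum_j(w_j-w_{j+1})\beta_j$, so the
policy collects at least $1-1/e$ times the largest possible weight
$W$ of a frame.

Let $p=e/(e-1)$, and suppose that $[(1+\eta)pq^*_X]$ is feasible.
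Averaging over the frames of a fulfilling schedule gives
$W\geq(1+\eta)p\sum_Xd_Xq^*_X$. Hence
$\sum_Xd_X\tilde q_X\geq(1+\eta)\sum_Xd_Xq^*_X$. As in the drift
argument of \cite{HK}, $\sum_Xd_X^2$ changes in this frame by at most
$C-2\eta\sum_Xd_Xq^*_X$, where $C$ depends only on the system. Since
all $q^*_X$ are positive, the debts stay bounded. As
$d_X(k)\geq kq^*_X-\sum_{j\leq k}\tilde q_X(j)$, the system is
fulfilled.
\end{IEEEproof}

Hou and Kumar show that the Greedy Maximizer need not maximize the
weight of a frame. The next example shows that it can also fail to
fulfill a strictly feasible system.

\begin{example}
Let $A$ have period 4 and rewards $(1,1,0,0)$, and let $B$ have
period 6 and rewards $(1,1,1,0,0,0)$. Then $T=12$. The requirements
$(6,6)$ give $u_A=u_B=1/2$ and are feasible. A frame earns a total of
12 only if every slot is rewarded and every job earns its full
reward. Under the Greedy Maximizer, the rewarded actions of one task
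all precede those of the other in the list. A frame that earns 12
would thus begin with $A,A,B,B,A,A$ or with $B,B,B,A$. In the first
case the first job of $B$ falls short, and in the second case the
first job of $A$ does. So every frame earns at most 11, and no
requirements $(q,q)$ with $q>11/2$ are fulfilled. The policy is
therefore not a $p$-approximation for any $p<12/11$.
\hfill$\blacksquare$
\end{example}

\section{Concluding Remarks}
\label{section:conclusion}

Different periods need not cost an on-line policy any part of the
feasible region. On identical processors, every feasible system can
be fulfilled with a deficit of at most three marginal rewards, at a
cost per slot that is polynomial in $n$ and $\tau$. On one processor,
logarithmic amortized cost per job suffices if a larger bounded
deficit is acceptable. We have not optimized the lookahead of the
Rolling Rounder, which is large. We leave open whether a constant
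deficit can be achieved at a cost polynomial in $n$ and $\log\tau$,
and where in $[12/11,\,e/(e-1)]$ the factor of the Greedy Maximizer
lies.

\end{document}
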